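# Sharp Learning Rates of Coefficient Regularization with Indefinite Kernels for Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the weighted average of coefficient regularized estimators computed on the blocks of a data stream, with a kernel that need not be symmetric or positive semidefinite. Suppose the regression function has regularity $0<\beta\le2$ and the $s$-th block has size of order $s^p$. Under the assumptions of Pan and Sun, we prove that the best worst-case mean squared error of this scheme after $N$ observations has exact order $N^{-\min\{2\beta/(2\beta+1),\,2p\min\{\beta,1\}/(1+p)\}}$. The scheme is therefore minimax optimal if and only if $p\ge\max\{1/(2\beta),\beta/(\beta+1)\}$. The upper bound has no logarithmic factor. It extends to arbitrary block sizes, to capacity dependent rates, and to all continuous kernels, without the usual kernel condition. The main tool is a commutator estimate for the Efron–Stein operator of the sample.**

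***Index Terms*—learning theory, indefinite kernels, coefficient regularization, streaming data, minimax rates**

## I. Introduction

Data that arrive in blocks can be processed cheaply by fitting each block once and averaging the fits. For Mercer kernels, the accuracy of this strategy has been studied both for a fixed partition [2]–[4] and for streams [5].

Kernels that are indefinite or asymmetric can be used when the penalty is placed on the expansion coefficients [6], [7]. Guo and Shi [8] proved minimax rates for this method on a single data set, and Shi [9] did so for its divide and conquer version with a restricted number of blocks; see also [10]. To our knowledge, these optimal rates all rely on the kernel condition of Wu [7]. Under the same condition, Pan and Sun [1] treated streaming data. Their exponent never exceeds $2\beta/(2\beta+3)$, whereas the minimax exponent is $2\beta/(2\beta+1)$. They attributed the gap mainly to the general kernel and the coefficient penalty.

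This paper closes the gap for the same algorithm, determines exactly how fast the blocks must grow, and removes the kernel condition. We begin by describing the algorithm.

Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbf E(y|x)$. We may take $X$ to be the support of $\rho_X$. The norm of $L^2_{\rho_X}$ is written $\|\cdot\|_\rho$, also for vector valued functions. Let $K:X\times X\to\mathbb R$ be continuous.

At time $s$ a block $\{(x_{s,i},y_{s,i})\}_{i=1}^{n_s}$ arrives, all observations being independent with law $\rho$. Coefficient and kernel based regularization regression (CKRR) returns $f_s=\sum_i\alpha_iK(\cdot,x_{s,i})$, where $\alpha\in\mathbb R^{n_s}$ minimizes

$$\frac1{n_s}\sum_{j=1}^{n_s}\Big(\sum_{i=1}^{n_s}\alpha_iK(x_{s,j},x_{s,i})-y_{s,j}\Big)^2+\lambda_sn_s\sum_{i=1}^{n_s}\alpha_i^2. \tag{1}$$

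With $N_t=n_1+\dots+n_t$, the estimator at time $t$ is

$$F_t=\sum_{s=1}^t\frac{n_s}{N_t}f_s .$$

## II. Assumptions and main results

**Assumption II.1.** *$|y|\le M$ almost surely.*

The operator $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$ is compact on $L^2_{\rho_X}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its positive singular values. Let $\{\varphi_l\}$ and $\{\psi_l\}$ be the corresponding orthonormal systems of continuous functions, so that $L_K\psi_l=\sigma_l\varphi_l$ and $L_K^*\varphi_l=\sigma_l\psi_l$.

**Assumption II.2.** *For some $1\le\tau\le2$ and $\kappa\ge1$, we have $|K|\le\kappa^2$ and*

$$\sup_x\sum_l\sigma_l^\tau\varphi_l^2(x)\le\kappa^2,\qquad \sup_x\sum_l\sigma_l^\tau\psi_l^2(x)\le\kappa^2 .$$

The case $\tau=1$ is the kernel condition of [1], [7]. The case $\tau=2$ holds for **every** continuous kernel, by Bessel's inequality. Intermediate values are analogous to the embedding conditions used for Mercer kernels [11].

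**Assumption II.3.** *$f_\rho=\sum_l\sigma_l^\beta\theta_l\varphi_l$ with $0<\beta\le2$ and $\sum_l\theta_l^2\le M^2$.*

This is the prior condition of [1], with $M$ enlarged if necessary.

**Assumption II.4.** *For some $0<\gamma\le\tau$ and $c_0>0$,*

$$\sum_l\min\{1,\sigma_l^2/\mu^2\}\le c_0\mu^{-\gamma}\qquad\text{for all }\mu>0 .$$

For $\gamma<2$ this holds whenever $\sigma_l=O(l^{-1/\gamma})$. For $\gamma=\tau$ it follows from Assumption II.2 with $c_0=\kappa^2$, since $\min\{1,a^2\}\le a^\tau$. Thus the setting of [1] is exactly $\tau=\gamma=1$.

Put $c_*=2\cdot10^4\kappa^2$, a constant we have not optimized, and define

$$\nu=\max\Big\{\tau,\ \tau+\frac{(\beta-1)\gamma}{\tau},\ \beta-1+\frac{\tau+\gamma}2\Big\}.$$

We choose

$$\lambda_s=\mu_s^2,\qquad \mu_s=c_*\max\Big\{N_s^{-\frac1{2\beta+\gamma}},\ n_s^{-\frac1\nu}\Big\}. \tag{2}$$

This is underregularization in the sense of [1], [5], with a floor determined by the current block. It requires no knowledge of future blocks.

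**Theorem II.1.** *Let Assumptions II.1–II.4 hold and choose $\lambda_s$ by (2). For arbitrary block sizes $n_s\ge1$ and every $t$,*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\le c_1\bigg[N_t^{-\frac{2\beta}{2\beta+\gamma}}+\Big(\frac1{N_t}\sum_{s=1}^tn_s^{1-\beta/\nu}\Big)^2\bigg],$$

*where $c_1$ depends only on $M,\kappa,c_0,\beta,\gamma,\tau$.*

**Theorem II.2.** *If in addition $n_s\ge a_0s^p$ with $a_0,p>0$, then*

$$\mathbf E\|F_t-f_\rho\|_\rho^2\le c_2N_t^{-\min\left\{\frac{2\beta}{2\beta+\gamma},\ \frac{2\beta}{\nu}\cdot\frac p{1+p}\right\}},$$

*where $c_2$ depends only on the same constants and on $a_0,p$.*

For the lower bounds, fix $\beta,\gamma,\tau$. Let $\mathscr P$ be the class of triples $(X,K,\rho)$ satisfying Assumptions II.1–II.4 with $M=\kappa=c_0=1$.

**Theorem II.3.** *Let $2\beta+\gamma\ge\tau$. There is $c_3>0$, depending only on $\beta,\gamma,\tau$, such that the following hold for every $t$ and all block sizes.*

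(i) *Every estimator $\hat f$ based on $N_t$ observations satisfies*
$$\sup_{\mathscr P}\mathbf E\|\hat f-f_\rho\|_\rho^2\ge c_3N_t^{-\frac{2\beta}{2\beta+\gamma}}.$$

(ii) *If $\beta\le1$, or if $\tau=\gamma=1$, then for all numbers $\lambda_1,\dots,\lambda_t>0$,*
$$\sup_{\mathscr P}\mathbf E\|F_t-f_\rho\|_\rho^2\ge c_3\big(\max_{s\le t}n_s\big)^{-2\beta/\nu}.$$

*In the cases covered by (ii), if $a_1s^p\le n_s\le a_2s^p$ with $a_1>0$, no choice of regularization parameters improves the order in Theorem II.2 uniformly over $\mathscr P$.*

The proofs are in Section IV. We first compare the results with earlier work.

1) For $a_1s^p\le n_s\le a_2s^p$ and $\tau=\gamma=1$, the exponent in [1, Theorem II.2] is
$$\min\Big\{\frac{2\beta}{2\beta+3},\ \frac{2\beta}{\max\{4,2\beta+1\}}\cdot\frac p{1+p}\Big\}.$$
Our theorems show that the exact exponent is
$$\min\Big\{\frac{2\beta}{2\beta+1},\ \frac{2\beta}{\max\{1,\beta\}}\cdot\frac p{1+p}\Big\}.$$
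It is minimax if and only if $p\ge\max\{\frac1{2\beta},\frac\beta{\beta+1}\}$. For example, at $\beta=1$ and $p=\frac12$ the exponent rises from $\frac16$ to the optimal $\frac23$.

2) We always have $\gamma\le2$ and $\nu\le3$. Hence, even with no kernel condition ($\tau=\gamma=2$), Theorem II.2 strictly improves both main theorems of [1] for every $\beta$ and $p$.

3) With $t$ equal blocks, Theorem II.1 gives the rate $N_t^{-2\beta/(2\beta+\gamma)}$ whenever $t\le N_t^{1-\nu/(2\beta+\gamma)}$. For $\tau=1$ this range is wider than the range $t\le N_t^{\min\{2,2\beta-1\}/(2\beta+\gamma)}$ obtained in [3] for spectral algorithms with Mercer kernels. For $\tau=\gamma=1$ it equals the range in the arXiv version of [4], for ridge regression and its bias correction, when $\beta\le\frac12$, and is wider when $\beta>\frac12$. Wherever Theorem II.3(ii) applies, it is the largest possible range for distributed CKRR, the algorithm of [9].

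4) Outside the cases of Theorem II.3(ii), we do not claim that the dependence on the block sizes is optimal.

## III. Error bound for local estimators

Fix one block $z_i=(x_i,y_i)$, $1\le i\le n$, and let $f_D$ be its CKRR estimator with $\lambda=\mu^2$. We write $a\preceq b$ if $a\le cb$ with $c$ depending only on $M,\kappa,c_0,\beta,\gamma,\tau$. Throughout this section Assumptions II.1–II.4 hold, and

$$0<\mu\le c_*,\qquad \epsilon:=\frac{\kappa^2(\mu^{-1}+\mu^{-\tau})}n\le10^{-4}. \tag{3}$$

In particular, $n^{-1}\preceq n^{-1}\mu^{-\tau}\le\epsilon\preceq n^{-1}\mu^{-\tau}$.

We first linearize the normal equation by the classical device of doubling the dimension. Let

$$J(x,x')=\begin{pmatrix}0&K(x,x')\\-K(x',x)&0\end{pmatrix}.$$

Since $J(x,x')^\top=-J(x',x)$, the integral operator $L_J$ is skew-adjoint.

Put $\mathbf K=\frac1n[K(x_i,x_j)]_{i,j}$, $a=n\alpha$ and $b=(\mathbf y-\mathbf Ka)/\mu$. The normal equation of (1) is $\mathbf K^\top b=\mu a$. With the column vectors $u_i=(b_i,a_i)$, this gives

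$$\mu u_i+h(x_i)=(y_i,0),\qquad h=\frac1n\sum_jJ(\cdot,x_j)u_j. \tag{4}$$

The first component of $h$ is $f_D$. The population counterparts are

$$u_\mu=\sum_l\frac{\sigma_l^\beta\theta_l}{\sigma_l^2+\mu^2}(\mu\varphi_l,\sigma_l\psi_l),\qquad h_\mu=L_Ju_\mu ,$$

and they satisfy $\mu u_\mu+h_\mu=(f_\rho,0)$. Since $\beta\le2$, the first component $f_\mu$ of $h_\mu$ obeys

$$\|f_\mu-f_\rho\|_\rho^2=\sum_l\frac{\mu^4\sigma_l^{2\beta}\theta_l^2}{(\sigma_l^2+\mu^2)^2}\le M^2\mu^{2\beta}. \tag{5}$$

Next we split the kernel at level $\mu$. Let $m$ be the number of singular values above $\mu$. Set

$$K^-(x,x')=K(x,x')-\sum_{l\le m}\sigma_l\varphi_l(x)\psi_l(x'),$$

and form $J^-$ from $K^-$ as $J$ was formed from $K$. For $g=(g',g'')\in\mathbb R^{2m}$ define

$$\Phi(x)g=\Big(\sum_{l\le m}\sqrt{\sigma_l}\,g'_l\varphi_l(x),\ \sum_{l\le m}\sqrt{\sigma_l}\,g''_l\psi_l(x)\Big),\qquad \Omega g=(g'',-g').$$

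Then

$$J(x,x')=J^-(x,x')+\Phi(x)\Omega\Phi(x')^\top. \tag{6}$$

The matrix $C=\int\Phi^\top\Phi\,d\rho_X$ is diagonal, with each of $\sigma_1,\dots,\sigma_m$ appearing twice. The matrix $\Omega$ is orthogonal, is skew-symmetric, and commutes with $C$. Finally, let

$$\omega(x)=1+\sum_l\min\{1,\sigma_l^2/\mu^2\}\big(\varphi_l^2(x)+\psi_l^2(x)\big)+\mu^{\tau-2}K^-(x,x)^2 .$$

**Lemma III.1.** *For all $x,x'\in X$ and $\eta\in\mathbb R^2$,*

$$\|\Phi(x)\|^2\le n\mu\epsilon,\qquad\|J^-(x,x')\|\le n\mu\epsilon,\qquad\|L_{J^-}\|\le\mu, \tag{7}$$

$$\|J^-(\cdot,x)\eta\|_\rho^2\le\mu^2\min\{n\epsilon,\omega(x)\}|\eta|^2,\qquad|C^{-1/2}\Phi(x)^\top\eta|^2\le\omega(x)|\eta|^2. \tag{8}$$

*Moreover, $\sup\omega\preceq\mu^{-\tau}$ and $\int\omega\,d\rho_X\preceq\mu^{-\gamma}$.*

*Proof:* For $l\le m$ we have $\sigma_l\le\mu^{1-\tau}\sigma_l^\tau$. Hence $\|\Phi(x)\|^2\le\kappa^2\mu^{1-\tau}$ and $|K^-|\le\kappa^2+\kappa^2\mu^{1-\tau}=n\mu\epsilon$. The singular values of $L_{K^-}$ are at most $\mu$. This proves (7).

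If $L_Kf=0$ in $L^2_{\rho_X}$, the continuous function $x\mapsto\langle K(x,\cdot),f\rangle_\rho$ vanishes everywhere. So $K(x,\cdot)$ lies in the closed span of the $\psi_l$, and

$$\|K^-(x,\cdot)\|_\rho^2=\sum_{l>m}\sigma_l^2\varphi_l^2(x)\le\min\{\kappa^2\mu^{2-\tau},\ \mu^2\omega(x)\}.$$

The same bound holds for $K^-(\cdot,x)$, which gives the first part of (8). The second part follows from the definitions. The bound on $\sup\omega$ follows from Assumption II.2 and $|K^-|\preceq\mu^{1-\tau}$.

By Assumption II.4, it remains to prove

$$\int K^-(x,x)^2\,d\rho_X\preceq\mu^{2-\tau-\gamma}. \tag{9}$$

That assumption also gives $\#\{l:\sigma_l>r\}\le c_0r^{-\gamma}$, which we sum below over dyadic ranges.

Suppose $\gamma<1$. Take a finite Borel partition of $X$, and let $e_j$ be the $L^2$-normalized indicators of its cells of positive measure. By the Cauchy–Schwarz and Bessel inequalities,

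$$\sum_j|\langle e_j,L_{K^-}e_j\rangle_\rho|\le\sum_{l>m}\sigma_l\preceq\mu^{1-\gamma}.$$

As the mesh tends to zero, the left side tends to $\int|K^-(x,x)|\,d\rho_X$ by uniform continuity. Multiplying by $\sup|K^-|\preceq\mu^{1-\tau}$ gives (9).

Suppose $\gamma\ge1$. By Cauchy–Schwarz and Assumption II.2, the integral in (9) is at most $2\kappa^4+2\kappa^2\sum_{l\le m}\sigma_l^{2-\tau}$. The sum is $\preceq\mu^{2-\tau-\gamma}$ if $\tau+\gamma>2$, and is at most $\kappa^2$ if $\tau=\gamma=1$. Since $\mu\le c_*$, (9) follows. ∎

Let $\zeta(z)=\big((y,0)-h_\mu(x)\big)/\mu$, so that $\mathbf E(\zeta|x)=u_\mu(x)$. The local errors will be expressed through

$$V=\frac{\mu^2}n\mathbf E\big[\omega(x)|\zeta(z)|^2\big],\qquad V_0=\frac{\mu^2}n\int\omega|u_\mu|^2\,d\rho_X .$$

**Lemma III.2.** *We have $V\preceq n^{-1}\mu^{-\gamma}+\mu^{2\beta}$ and $\epsilon V_0\preceq\mu^{2\beta}(n\mu^\nu)^{-2}$.*

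*Proof:* The terms of $u_\mu$ are orthogonal, with squared norms $\theta_l^2\sigma_l^{2\beta}/(\sigma_l^2+\mu^2)$. If $\beta\le1$, then $\mu^2\|u_\mu\|_\rho^2\le M^2\mu^{2\beta}$, and so

$$V_0\preceq n^{-1}\mu^{2\beta-\tau}\le\mu^{2\beta}.$$

If $\beta>1$, put $\vartheta=\min\{1,2(\beta-1)/\tau\}$. Since $\sigma_l\le\kappa^2$, we have $\sigma_l^{2\beta-2}\preceq\sigma_l^{\tau\vartheta}$. Write $u_\mu=u'+u''$, where $u'$ collects the terms with $\sigma_l^\tau\le\mu^{\tau-\gamma}$. Then $\|u'\|_\rho^2\preceq\mu^{(\tau-\gamma)\vartheta}$, and Cauchy–Schwarz gives

$$\sup|u''|^2\le2\kappa^2\sum_{\sigma_l^\tau>\mu^{\tau-\gamma}}\theta_l^2\sigma_l^{2\beta-2-\tau}\preceq\mu^{(\tau-\gamma)(\vartheta-1)}.$$

Using the bound on $\sup\omega$ for $u'$ and the bound on $\int\omega$ for $u''$, we obtain

$$V_0\preceq n^{-1}\mu^{2-\tau+(\tau-\gamma)\vartheta}\preceq n^{-1}\mu^{-\gamma}.$$

In both cases the first bound on $V_0$ equals $n^{-1}\mu^{2\beta+\tau-2\nu}$, which proves the second claim. The first claim follows from $V\le V_0+M^2n^{-1}\int\omega\,d\rho_X$. ∎

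We now regard sampling operators as fixed operators between spaces of random elements. Let $\mathscr V$, $\mathscr W$ and $\mathscr L$ be the spaces of square integrable functions of $(z_1,\dots,z_n)$ with values in $\mathbb R^{2m}$, $(\mathbb R^2)^n$ and $L^2_{\rho_X}(X;\mathbb R^2)$, respectively. Their norms are

$$\|g\|^2=\mathbf E|g|^2,\qquad\|w\|^2=\frac1n\sum_i\|w_i\|^2,\qquad\|f\|^2=\mathbf E\|f\|_\rho^2,$$

where $\|w_i\|^2=\mathbf E|w_i|^2$. Define

$$(Sg)_i=\Phi(x_i)g,\qquad Tw=\frac1n\sum_jJ^-(\cdot,x_j)w_j,\qquad(Rw)_i=(Tw)(x_i).$$

Then $S^*w=\frac1n\sum_i\Phi(x_i)^\top w_i$, and $R$ is skew-adjoint on $\mathscr W$.

On each space, let $P_i$ integrate out $z_i$, and put

$$Q_i=I-P_i,\qquad\Lambda=\sum_{i=1}^nQ_i .$$

The $Q_i$ are commuting orthogonal projections. Hence $\langle g,\Lambda g\rangle=\sum_i\|Q_ig\|^2$, and $\Lambda=\sum_kk\Pi_k$ with spectral projections

$$\Pi_k=\sum_{|A|=k}\ \prod_{i\in A}Q_i\prod_{i\notin A}P_i .$$

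This is the Hoeffding–Efron–Stein decomposition [12]. We shall control the solution of (4) through commutators with $\Lambda$, in the spirit of the weighted resolvent estimates of Combes and Thomas [13]. This replaces operator norm concentration and is the reason no logarithm appears.

For $g\in\mathscr V$ put

$$e(g)=\sqrt{\mu\epsilon\langle g,\Lambda g\rangle},\qquad G(g)=\|C^{1/2}g\|+e(g).$$

Both quantities are unchanged when $g$ is replaced by $\Omega g$.

**Lemma III.3.** *Let $S_1=\Lambda S-S\Lambda$ and $S_2=\Lambda S_1-S_1\Lambda$. Then*

$$\max\{\|Sg\|,\|S_1g\|,\|S_2g\|\}\le G(g)\le\|Sg\|+3e(g).$$

*Proof:* Write $Sg=w'+w''$ with $w'_i=\Phi(x_i)P_ig$ and $w''_i=\Phi(x_i)Q_ig$. By (7), $\|w''\|\le e(g)$. Since $P_ig$ is independent of $x_i$,

$$\|w'\|^2=\|C^{1/2}g\|^2-\frac1n\sum_i\|C^{1/2}Q_ig\|^2 .$$

The subtracted term is at most $e(g)^2$, because $\|C\|\le n\mu\epsilon$. Thus $\|w'\|\le\|C^{1/2}g\|\le\|w'\|+e(g)$. Both inequalities involving $\|Sg\|$ follow.

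Multiplication by $\Phi(x_i)$ commutes with $Q_j$ for $j\ne i$. Therefore

$$(S_1g)_i=Q_iw'_i-P_iw''_i,\qquad(S_2g)_i=Q_iw'_i+P_iw''_i .$$

Both $S_1g$ and $S_2g$ thus have norm at most $\|w'\|+\|w''\|\le G(g)$. ∎

**Lemma III.4.** *For $w\in\mathscr W$,*

$$\max\{\|Rw\|,\|Tw\|\}\le35\mu\|(I+\epsilon\Lambda)w\|,\qquad\|(\Lambda R-R\Lambda)w\|\le42\mu\|(I+\epsilon\Lambda)w\|.$$

*Proof:* Write $[w]=\|w\|+\sqrt\epsilon\|\Lambda^{1/2}w\|$. We first show that

$$|\langle w',Rw\rangle|\le\mu[w'][w]+\mu\epsilon\|w'\|\|w\|. \tag{10}$$

We have $\langle w',Rw\rangle=n^{-2}\sum_{i,j}\mathbf E\,w_i'^\top J^-(x_i,x_j)w_j$. By (7), the terms with $i=j$ contribute at most $\mu\epsilon\|w'\|\|w\|$.

For $i\ne j$, substitute $w'_i=P_jw'_i+Q_jw'_i$ and $w_j=P_iw_j+Q_iw_j$. The four resulting expectations are bounded in absolute value as follows.

- The $PP$ term is at most $\mu\|w'_i\|\|w_j\|$. To see this, condition on all points other than $z_i,z_j$ and use $\|L_{J^-}\|\le\mu$.
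- The $QP$ term is at most $\mu\sqrt{n\epsilon}\,\|Q_jw'_i\|\|w_j\|$ by (8), since $P_iw_j$ does not depend on $z_i$.
- The $PQ$ term is at most $\mu\sqrt{n\epsilon}\,\|w'_i\|\|Q_iw_j\|$, by skew-symmetry and the same argument.
- The $QQ$ term is at most $n\mu\epsilon\|Q_jw'_i\|\|Q_iw_j\|$ by (7).

Now sum over $i,j$, using Cauchy–Schwarz and $\sum_{i,j}\|Q_iw_j\|^2=n\|\Lambda^{1/2}w\|^2$. This gives (10).

For $f\in\mathscr L$, split $f=P_jf+Q_jf$ in the $j$-th term of $\langle f,Tw\rangle$. The first two arguments above give

$$|\langle f,Tw\rangle|\le\frac\mu n\sum_j\big(\|f\|+\sqrt{n\epsilon}\,\|Q_jf\|\big)\|w_j\|\le\mu[f]\,\|w\| .$$

So $T$ also satisfies (10).

Multiplication by a function of $(x_i,x_j)$ commutes with $P_l$ for $l\notin\{i,j\}$. Hence $\Pi_{k+d}R\Pi_k=0$ for $|d|>2$. For $|d|\le2$, (10) gives

$$\|\Pi_{k+d}R\Pi_k\|\le\mu\big(1+\sqrt{\epsilon(k+2)}\big)^2+\mu\epsilon\le7\mu(1+\epsilon k).$$

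By orthogonality, $R_d=\sum_k\Pi_{k+d}R\Pi_k$ satisfies $\|R_dw\|\le7\mu\|(I+\epsilon\Lambda)w\|$. The claims for $R$ follow from

$$R=\sum_{|d|\le2}R_d,\qquad\Lambda R-R\Lambda=\sum_{|d|\le2}d\,R_d .$$

The same argument applies to $T$. ∎

The next stability estimate is the central step.

**Lemma III.5.** *Suppose $w,r\in\mathscr W$ and $g,v\in\mathscr V$ satisfy*

$$\mu w+Rw+S\Omega g=r,\qquad g=S^*w+v, \tag{11}$$

*with $\|\Lambda r\|\le2\|r\|$ and $\Lambda v=v$. Put $B=\|r\|+\mu\|C^{-1/2}v\|$. Then*

$$\mu\|w\|+\mu\|\Lambda w\|+G(g)\preceq B,\qquad e(g)\preceq\sqrt\epsilon\,B .$$

*Proof:* Write $W_0=\mu\|w\|$, $W_1=\mu\|\Lambda w\|$, $G=G(g)$ and $H=\max\{B,G\}$. All are finite, since $\Lambda$ is bounded. The operator $\Lambda^k\Omega$ is skew-adjoint and $\Lambda v=v$. So for $k=0,2$,

$$\mu|\langle S^*w,\Lambda^k\Omega g\rangle|=\mu|\langle v,\Omega g\rangle|\le BG. \tag{12}$$

Pair the first equation of (11) with $\mu w$. Since $R$ is skew-adjoint, we get $W_0^2\le BW_0+BG$. Hence

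$$W_0\le2\sqrt{BH}\le2H .$$

Next pair it with $\mu\Lambda^2w$, and use the identities

$$\langle\Lambda^2w,Rw\rangle=\langle\Lambda w,(\Lambda R-R\Lambda)w\rangle,\qquad\Lambda^2S=S\Lambda^2+2\Lambda S_1-S_2 .$$

Lemmas III.3 and III.4 together with (12) give

$$\begin{aligned}W_1^2&\le42W_1(W_0+\epsilon W_1)+BG+2W_1G+W_0G+2W_1B\\&\le42\epsilon W_1^2+88HW_1+3H^2 .\end{aligned}$$

As $\epsilon\le10^{-4}$, it follows that $W_1\le89H$.

The second equation of (11) and $S\Lambda=\Lambda S-S_1$ now yield

$$e(g)^2=\mu\epsilon\big(\langle\Lambda w,Sg\rangle-\langle w,S_1g\rangle+\langle v,g\rangle\big)\le\epsilon(W_1+W_0+B)G\le92\epsilon H^2 .$$

Finally, apply Lemma III.3 to $\Omega g$, and substitute $S\Omega g=r-\mu w-Rw$:

$$\begin{aligned}G&\le B+36W_0+35\epsilon W_1+3e(g)\\&\le73\sqrt{BH}+\big(3115\epsilon+3\sqrt{92\epsilon}\big)H\le73\sqrt{BH}+\tfrac23H .\end{aligned}$$

The right side also dominates $B$, and therefore $H$. Thus $H\le219^2B$, and all the claims follow. ∎

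We can now bound the local variance and the local bias.

**Proposition III.1.** *Under (3),*

$$\mathbf E\|f_D-\mathbf Ef_D\|_\rho^2\preceq n^{-1}\mu^{-\gamma}+\mu^{2\beta}.$$

*Proof:* Put $\Delta=h-h_\mu$ and $w_i=u_i-\zeta(z_i)$. These random elements are bounded. Introduce the centered sums

$$\xi=\frac1n\sum_j\big(J^-(\cdot,x_j)\zeta(z_j)-L_{J^-}u_\mu\big),\qquad v=\frac1n\sum_j\big(\Phi(x_j)^\top\zeta(z_j)-\mathbf E\,\Phi^\top\zeta\big),$$

and let $g=S^*w+v$. By (4) and (6),

$$\mu w_i+\Delta(x_i)=0,\qquad\Delta=Tw+\Phi(\cdot)\Omega g+\xi. \tag{13}$$

So (11) holds with $r_i=-\xi(x_i)$. We have $\Lambda v=v$, because $v$ is a sum of centered functions of single points. Each $r_i$ is a sum of functions of at most two points, so $\Pi_kr=0$ for $k>2$ and $\|\Lambda r\|\le2\|r\|$.

Independence and (8) give $\|\xi\|^2\le V$ and $\mu^2\|C^{-1/2}v\|^2\le V$. In $\xi(x_i)$, the terms with $j\ne i$ are independent and centered given $x_i$, so their sum has second moment at most $V$. The term with $j=i$ is $\chi(z_i)$, where

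$$\chi(z)=\frac1n\big(J^-(x,x)\zeta(z)-L_{J^-}u_\mu(x)\big).$$

Since $K^-(x,x)^2\le\mu^{2-\tau}\omega(x)$ and $\omega\ge1$,

$$\mathbf E|\chi|^2\le2n^{-1}\mu^{-\tau}V+2n^{-1}V\preceq\epsilon V. \tag{14}$$

Thus $B\preceq\sqrt V$, and Lemma III.5 gives

$$\mu\|w\|+\mu\|\Lambda w\|+\|C^{1/2}g\|\preceq\sqrt V,\qquad e(g)\preceq\sqrt{\epsilon V}. \tag{15}$$

Since $\|\Phi(\cdot)\Omega g\|=\|C^{1/2}g\|$, (13) and Lemma III.4 imply $\|\Delta\|^2\preceq V$. The variance of $f_D$ is at most $\mathbf E\|f_D-f_\mu\|_\rho^2\le\|\Delta\|^2$. Lemma III.2 completes the proof. ∎

**Proposition III.2.** *Under (3),*

$$\|\mathbf Ef_D-f_\rho\|_\rho\preceq\mu^\beta\Big(1+\frac1{n\mu^\nu}\Big).$$

*Proof:* The estimator is linear in the outputs. As in [1], [4], we may therefore replace $y_i$ by $f_\rho(x_i)$ without changing $\mathbf Ef_D$. Then $\zeta=u_\mu$, and (13)–(15) hold with $V=V_0$. Jensen's inequality would give $\|\mathbf E\Delta\|_\rho\preceq\sqrt{V_0}$. We gain a further factor $\sqrt\epsilon$.

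Let $\bar\Delta=\mathbf E\Delta$, a deterministic function, and set

$$\bar w(x_1)=\mathbf E[w_1|x_1],\qquad\delta(x_1)=\mathbf E[\Delta(x_1)|x_1]-\bar\Delta(x_1).$$

By exchangeability, $\bar\Delta=L_J\bar w$. Conditioning the first equation of (13) on $x_1$ gives $(\mu I+L_J)\bar w=-\delta$. Since $L_J$ is skew-adjoint,

$$\|\delta\|_\rho^2=\mu^2\|\bar w\|_\rho^2+\|\bar\Delta\|_\rho^2\ge\|\bar\Delta\|_\rho^2 .$$

The second equation of (13) shows that

$$\begin{aligned}\delta(x_1)={}&\Phi(x_1)\Omega\,\mathbf E[Q_1g|x_1]+\chi(z_1)\\&+\frac1n\big(J^-(x_1,x_1)\bar w(x_1)-L_{J^-}\bar w(x_1)\big)\\&+\frac{n-1}n\mathbf E\big[J^-(x_1,x_2)Q_1w_2\,\big|\,x_1\big],\end{aligned}$$

where the last term is absent if $n=1$. We bound the four terms in $L^2_{\rho_X}$.

- By symmetry, $n\|Q_1g\|^2=\langle g,\Lambda g\rangle$. So by (7) the first term is at most $e(g)$.
- The second term is bounded in (14).
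- By (7), the third term is at most $(\epsilon+n^{-1})\mu\|w\|$.
- For the fourth term, take the inner product with a unit vector of $\mathbb R^2$. Skew-symmetry, conditional Cauchy–Schwarz and (8) give the bound $\frac{n-1}n\mu\sqrt{n\epsilon}\,\|Q_1w_2\|$. By exchangeability, $(n-1)\|Q_1w_2\|^2\le\langle w,\Lambda w\rangle$. So this term is at most $\mu\sqrt{\epsilon\|w\|\|\Lambda w\|}$.

By (14) and (15), each term is $\preceq\sqrt{\epsilon V_0}$. Hence $\|\mathbf Ef_D-f_\mu\|_\rho\preceq\sqrt{\epsilon V_0}$. Lemma III.2 and (5) complete the proof. ∎

## IV. Learning rates of CKRR with streaming data

*Proof of Theorem II.1.* Since $\nu\ge\tau\ge1$, the choice (2) ensures that $\mu_s\le c_*$ and that each of $n_s\mu_s$, $n_s\mu_s^\tau$ and $n_s\mu_s^\nu$ is at least $c_*$. Thus (3) holds for every block. Independence of the blocks and Propositions III.1 and III.2 give

$$\begin{aligned}\mathbf E\|F_t-f_\rho\|_\rho^2&\le\sum_{s=1}^t\frac{n_s^2}{N_t^2}\mathbf E\|f_s-\mathbf Ef_s\|_\rho^2+\Big(\sum_{s=1}^t\frac{n_s}{N_t}\|\mathbf Ef_s-f_\rho\|_\rho\Big)^2\\&\preceq\frac1{N_t^2}\sum_{s=1}^tn_s\mu_s^{-\gamma}+\Big(\frac1{N_t}\sum_{s=1}^tn_s\mu_s^\beta\Big)^2 .\end{aligned}$$

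Since $\mu_s\ge N_t^{-1/(2\beta+\gamma)}$, the first term is at most $N_t^{-2\beta/(2\beta+\gamma)}$.

For the second term, put $a=\beta/(2\beta+\gamma)<\frac12$. Then $\mu_s^\beta\preceq N_s^{-a}+n_s^{-\beta/\nu}$, and

$$\sum_{s=1}^tn_sN_s^{-a}\le\int_0^{N_t}x^{-a}\,dx\le2N_t^{1-a}.$$

This proves the theorem. ∎

*Proof of Theorem II.2.* Constants may now also depend on $a_0$ and $p$. We sum as in [1, Lemma IV.1]. The growth condition gives $t\preceq N_t^{1/(1+p)}$. Put $b=\min\{\beta/\nu,(1+p)/(2p)\}$, so that $n_s^{1-\beta/\nu}\le n_s^{1-b}$.

If $b\le1$, Hölder's inequality gives $\sum_sn_s^{1-b}\le t^bN_t^{1-b}$. If $b>1$, then $\sum_sn_s^{1-b}\preceq\sum_ss^{p(1-b)}\preceq t^{1+p-pb}$, because $pb<1+p$. In either case,

$$\Big(\frac1{N_t}\sum_{s=1}^tn_s^{1-\beta/\nu}\Big)^2\preceq N_t^{-\frac{2bp}{1+p}}=N_t^{-\min\left\{\frac{2\beta p}{\nu(1+p)},\,1\right\}}.$$

Since $2\beta/(2\beta+\gamma)<1$, the result follows from Theorem II.1. ∎

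*Proof of Theorem II.3.* Let $q$ be a power of two, and let $\rho_X$ be uniform on $X=\{1,\dots,q\}$. Let $\mathsf H$ be a $q\times q$ Hadamard matrix, and put

$$d=\lfloor q^{\gamma/\tau}\rfloor,\qquad K(x,x')=q^{\frac12-\frac1\tau}\,\mathsf H_{xx'}\mathbf 1_{\{x\le d\}} .$$

The singular system is $\sigma_l=q^{-1/\tau}$, $\varphi_l=\sqrt q\,\mathbf 1_{\{l\}}$, $\psi_l=\mathsf H_{l\,\cdot}$ for $l\le d$. So Assumption II.2 holds with $\kappa=1$. Assumption II.4 holds with $c_0=1$, because $\sum_l\sigma_l^\gamma\le1$.

For $\eta\in\{\pm1\}^d$, let $y\in\{\pm1\}$ have conditional mean

$$f_\eta=b\sum_{l\le d}\eta_l\mathbf 1_{\{l\}},\qquad b=\tfrac12q^{\frac{\tau-2\beta-\gamma}{2\tau}}\le\tfrac12 .$$

Then

$$\tfrac18q^{-2\beta/\tau}\le\|f_\eta\|_\rho^2=\frac{b^2d}q\le\tfrac14q^{-2\beta/\tau}. \tag{16}$$

Hence Assumption II.3 holds with $M=1$, and all these triples belong to $\mathscr P$.

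*Part (i).* We use Assouad's method [14]. Take the least $q$ with $q^{(2\beta+\gamma)/\tau}\ge N_t$. Two sample laws whose sign vectors differ in one coordinate have Kullback–Leibler divergence

$$\frac{N_t}q\,b\log\frac{1+b}{1-b}\le\frac{4N_tb^2}q\le1 .$$

By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. For uniformly random $\eta$, the sign of $\hat f(l)$ therefore differs from $\eta_l$ with probability at least $(1-2^{-1/2})/2$. Each such error contributes at least $b^2/q$ to the squared loss. Summing over $l\le d$ and using (16) proves (i).

*Part (ii) for $\beta\le1$.* Here $\nu=\tau$. Take the least $q$ with $q\ge2\max_{s\le t}n_s$.

Given the inputs of block $s$, the conditional mean of $f_s$ is $\Xi_sf_\eta$, where the $q\times q$ matrix $\Xi_s$ represents sampling followed by CKRR. This matrix does not depend on $\eta$, and its rows with index above $d$ vanish. Let $\mathbf K$ be the normalized kernel matrix of the block. By cyclicity of the trace,

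$$\operatorname{tr}\Xi_s=\operatorname{tr}\big[\mathbf K(\lambda_sI+\mathbf K^\top\mathbf K)^{-1}\mathbf K^\top\big]\le\operatorname{rank}\mathbf K\le\#\{i:x_{s,i}\le d\}.$$

Thus $\mathbf E\operatorname{tr}\Xi_s\le n_sd/q\le d/2$. The average over $\eta$ of $\langle\mathbf EF_t,f_\eta\rangle_\rho$ equals

$$\frac{b^2}q\sum_s\frac{n_s}{N_t}\mathbf E\operatorname{tr}\Xi_s\le\frac{b^2d}{2q}.$$

For some $\eta$ we therefore have $\|\mathbf EF_t-f_\eta\|_\rho\ge\frac12\|f_\eta\|_\rho$. Jensen's inequality and (16) give the claim.

*Part (ii) for $\beta>1$ and $\tau=\gamma=1$.* Here $\nu=\beta$. Let $\rho_X$ be uniform on $2N_t^2$ points, and take

$$K(x,x')=\tfrac12\big(1+\mathbf 1_{\{x=x'\}}\big),\qquad y\equiv\tfrac14 .$$

This kernel is positive semidefinite with $K(x,x)=1$. The constant function is an eigenfunction with eigenvalue at least $\frac12$. So the triple belongs to $\mathscr P$.

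With probability at least $\frac12$, all $N_t$ inputs are distinct. On this event, the constant vector is an eigenvector of the normalized kernel matrix of block $s$, with eigenvalue $k_s=(n_s+1)/(2n_s)$. At every unsampled point $x$,

$$f_s(x)=\frac18\cdot\frac{k_s}{k_s^2+\lambda_s}\le\frac14\cdot\frac{n_s}{n_s+1},$$

and consequently

$$f_\rho(x)-F_t(x)\ge\frac1{4N_t}\sum_{s=1}^t\frac{n_s}{n_s+1}\ge\frac t{8N_t}\ge\frac1{8\max_{s\le t}n_s}.$$

The unsampled points have measure at least $\frac12$. Hence $\mathbf E\|F_t-f_\rho\|_\rho^2\ge(16\max_{s\le t}n_s)^{-2}$, which proves (ii).

Finally, if $a_1s^p\le n_s\le a_2s^p$, then $\max_{s\le t}n_s=O(N_t^{p/(1+p)})$. Parts (i) and (ii) then match the two exponents of Theorem II.2. ∎
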